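# Null Limits of the Two-Sample Test for High-Dimensional Covariance Matrices: a one-third law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frobenius-norm statistic for comparing two high-dimensional covariance matrices is a statistic for comparing two mean vectors, applied to the Kronecker squares of the observations. Its null limit is a normal variable plus a chi-square-type mixture, and for mean vectors the mixture weights are arbitrary. We ask which weights a Kronecker square can produce. Our only moment condition is uniform integrability of the fourth powers of standardized projections. If no eigenvalue of the covariance matrix dominates, the chi-square part carries less than one third of the variance, however the coordinates depend on each other. Up to closure, there is no other restriction. In particular, the approximate degrees of freedom of the normal-reference test exceed 27 in the limit. When the projections have kurtosis at most $\kappa$, the largest chi-square share is exactly $(\kappa-3)/(3\kappa-3)$. With $m$ dominant eigenvalues, and apart from one degenerate case, only the first $m(m+1)/2$ weights escape the restriction. The sharp constant is also found for every even Kronecker power.

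**KEY WORDS**: chi-square-type mixtures; equal covariance matrices; fourth moment tensor; high-dimensional data; kurtosis.

**Short Title**: A One-Third Law for Covariance Tests.

## 1 Introduction

High-dimensional data in finance and other fields are often dependent in ways that correlations do not show. Variables which share a random volatility or a hidden regime may be uncorrelated while their squares move together. Such dependence changes the null distribution of a covariance test, and it is natural to ask how large the change can be.

Consider two independent samples of $p$-dimensional vectors,
$$
y_{i1},\ldots,y_{in_i}\ \text{ i.i.d.},\qquad \mathrm E(y_{i1})=\mu_i,\quad \operatorname{Cov}(y_{i1})=\Sigma_i,\qquad i=1,2,
$$
where $p$ and both distributions may vary with $n=n_1+n_2$. The hypotheses are
$$
H_0:\Sigma_1=\Sigma_2\quad\text{vs}\quad H_1:\Sigma_1\ne\Sigma_2 .
$$
Schott (2007) and Li and Chen (2012) based their tests on estimators of $\operatorname{tr}\{(\Sigma_1-\Sigma_2)^2\}$. They obtained normal limits for normal data and for a model of independent-component type, respectively. Dörnemann (2025) extended the latter result to elliptical data with a concentrated radius. For related problems on covariance structure, Li and Yao (2018) studied scale mixtures, and Han and Wu (2020) obtained both normal and non-normal limits.

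Zhang, Wang and Zhu (2022) applied the mean statistic of Chen and Qin (2010) to the induced samples $y_{ij}\otimes y_{ij}$. Under a moment condition on all quadratic forms of the data, they showed that the standardized statistic has the null limit
$$
\zeta_c=\Big(1-\sum_{r\ge1}c_r^2\Big)^{1/2}z_0+2^{-1/2}\sum_{r\ge1}c_r(z_r^2-1), \tag{1}
$$
where $z_0,z_1,\ldots$ are i.i.d. $N(0,1)$, $c_1\ge c_2\ge\cdots\ge0$ and $\sum c_r^2\le1$. P. Wang (2026a) established the same limit with unknown means. For the mean problem, (1) is due to Wang and Xu (2022), and every such sequence $c$ occurs, because the covariance matrix can be chosen freely.

The covariance matrix of $y\otimes y$ cannot be chosen freely. We therefore ask which of the laws (1) occur in covariance testing. To our knowledge this question has not been raised. We show that, when the common covariance matrix $\Sigma$ satisfies the usual condition $\operatorname{tr}(\Sigma^4)=o\{\operatorname{tr}^2(\Sigma^2)\}$,
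$$
\sum_{r\ge1}c_r^2<\frac13 .
$$
Conversely, every finitely supported sequence obeying this inequality occurs with $\Sigma=I_p$. The reason for the bound is that four indices can be paired in three ways. The leading eigenvectors of $\operatorname{Cov}(y\otimes y)$ use one pairing. Symmetry of the fourth moments forces two further copies of equal size, and these feed the normal part of (1). We also find the sharp bound for each kurtosis, the corresponding restriction when $\Sigma$ has dominant eigenvalues, and an extension to higher Kronecker powers.

Several earlier ideas are related. Boedihardjo, Kileel and Tombs (2026) study the spectrum of the fourth moment operator. They show that its largest eigenvalue is always an outlier and relate its spectral gap to mixture structure. For isotropic data, our lower bound on the null variance is essentially the inequality of Sidel'nikov (1974). Comparing a tensor product with its rearrangements is familiar from Nualart and Peccati (2005), and our use of ultraproducts is modelled on Elek and Szegedy (2012).

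Section 2 states the results, Section 3 describes the populations which show that they are sharp, and Section 4 lists what remains open. All proofs are in the Appendix.

## 2 Main Results

### 2.1 Test statistic

We assume $H_0$ throughout, with $\Sigma\neq0$, and take $\mu_1=\mu_2=0$. With $w_{ij}=y_{ij}\otimes y_{ij}$, the statistic of Zhang, Wang and Zhu (2022) is
$$
T_{n,p}=\sum_{i=1}^2\frac1{n_i(n_i-1)}\sum_{j\ne l}w_{ij}^\top w_{il}-\frac2{n_1n_2}\sum_{j,l}w_{1j}^\top w_{2l}.
$$
Its value is unchanged if $w_{ij}$ is replaced by $u_{ij}=w_{ij}-\operatorname{vec}(\Sigma)$. Let $\Omega_i=\operatorname{Cov}(u_{i1})$. The normal reference $T^*_{n,p}$ is the same function of independent vectors $u^*_{ij}\sim N(0,\Omega_i)$. We write $T_{\rm LC}$ for the statistic of Li and Chen (2012). It is invariant under translations of each sample, so our statements about it hold for arbitrary unknown means.

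Let $y$ be distributed as $y_{11}$ with probability $n_2/n$ and as $y_{21}$ otherwise. Then
$$
\Omega=\operatorname{Cov}(y\otimes y)=\frac{n_1n_2}{n}\Big(\frac{\Omega_1}{n_1}+\frac{\Omega_2}{n_2}\Big),
$$
which we assume is nonzero. Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of $\Sigma$ and $\Omega$, continued by zeros. Set
$$
a_{n,j}=\frac{\lambda_j}{\sqrt{\operatorname{tr}(\Sigma^2)}},\quad
c_{n,r}=\frac{\omega_r}{\sqrt{\operatorname{tr}(\Omega^2)}},\quad
V_n=\frac{\operatorname{tr}(\Omega^2)}{2\operatorname{tr}^2(\Sigma^2)},\quad
\kappa_n=\max_{i}\sup_{v^\top\Sigma v=1}\mathrm E(v^\top y_{i1})^4 .
$$
As $n_1,n_2\to\infty$, the variance of $T_{n,p}$ is
$$
\begin{aligned}
\sigma_T^2&=2\Big\{\frac{\operatorname{tr}(\Omega_1^2)}{n_1(n_1-1)}+\frac{2\operatorname{tr}(\Omega_1\Omega_2)}{n_1n_2}+\frac{\operatorname{tr}(\Omega_2^2)}{n_2(n_2-1)}\Big\}\\
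&=4V_n\Big(\frac1{n_1}+\frac1{n_2}\Big)^2\operatorname{tr}^2(\Sigma^2)\{1+o(1)\}.
\end{aligned} \tag{2}
$$
Thus $V_n$ compares the true null variance with the one used by Li and Chen (2012).

### 2.2 Asymptotic null distribution

We use four conditions. None of them relates $p$ to $n$.

**C1.** $n_1/n\to\tau\in(0,1)$.

**C2.** The variables $(v^\top y_{i1})^4$, over all $n$, $i$ and $v$ with $v^\top\Sigma v=1$, are uniformly integrable.

**C3.** $a_{n,j}\to a_j$ and $c_{n,r}\to c_r$ for all $j$ and $r$, $V_n\to V$, and $\kappa_n\to\kappa$.

**C4.** $V>0$.

We call $m=\#\{j:a_j>0\}$ the number of dominant eigenvalues. The case $m=0$ is exactly the condition $\operatorname{tr}(\Sigma^4)=o\{\operatorname{tr}^2(\Sigma^2)\}$.

**Remark 1.** Condition C2 holds if the standardized projections have bounded moments of some order greater than four. Zhang, Wang and Zhu (2022) and P. Wang (2026a) assume
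$$
\mathrm E(b^\top u_{i1})^4\le\gamma\{\mathrm E(b^\top u_{i1})^2\}^2\quad\text{for all }b. \tag{3}
$$
The former paper uses a matrix version, which is equivalent by Minkowski's inequality. Condition (3) forces bounded eighth moments, and so implies C2. Indeed, if $v^\top\Sigma v=1$, then $X=(v^\top y_{i1})^2-1$ has $\mathrm E|X|\le2$ and $(\mathrm EX^2)^3\le(\mathrm E|X|)^2\,\mathrm EX^4$. Hence $\mathrm EX^2\le4\gamma$ and $\mathrm EX^4\le16\gamma^3$.

**Remark 2.** Under C2 all quantities in C3 are bounded, so C3 holds along a subsequence. By (5) below, $2V\ge(1-a_1^2)^2$. Hence C4 is automatic unless one eigenvalue accounts for all of $\operatorname{tr}(\Sigma^2)$ in the limit. P. Wang (2026a) imposes C4, in an equivalent form, as a separate assumption.

**Theorem 1.** *Under Conditions C1–C4, each of $T_{n,p}/\sigma_T$, $T^*_{n,p}/\sigma_T$ and $T_{\rm LC}/\sigma_T$ converges in distribution to $\zeta_c$.*

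So the normal reference does not need (3). It can fail if C2 is weakened to bounded kurtosis; see Model 3 in Section 3.

### 2.3 Attainable limits

The restriction on $c$ comes from an inequality which holds in every dimension.

**Theorem 2.** *Let $y$ be any centered random vector with covariance matrix $\Sigma$ such that $\mathrm E(v^\top y)^4\le\kappa_0(v^\top\Sigma v)^2$ for all $v$. Let $\Omega=\operatorname{Cov}(y\otimes y)$ and $\beta=\operatorname{Var}(y^\top\Sigma y)$. For every integer $k\ge0$,*
$$
\operatorname{tr}(\Omega^2)\ge3\sum_{r=1}^k\omega_r^2+2\operatorname{tr}^2(\Sigma^2)+4\beta-6(k+1)^{3/2}\kappa_0^2\lambda_1^2\operatorname{tr}(\Sigma^2). \tag{4}
$$
*Moreover,*
$$
\{\operatorname{tr}(\Sigma^2)-\lambda_1^2\}^2\le\operatorname{tr}(\Omega^2)\le(\kappa_0-1)\{\operatorname{tr}^2(\Sigma^2)+\beta\}. \tag{5}
$$

For finite $m$ put $N=m(m+1)/2$. Let $\mathcal C_m$ be the set of nonincreasing nonnegative sequences with
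$$
\sum_{r\le N}c_r^2+3\sum_{r>N}c_r^2\le1. \tag{6}
$$

**Theorem 3.** *(a) Under Conditions C1–C4, if $m<\infty$, then $c\in\mathcal C_m$.*

*(b) Let $c\in\mathcal C_m$ have finitely many positive terms, at least $N$ of them, and satisfy (6) strictly. Suppose that $m\le3$, or that $c_1=\cdots=c_N$. Then $c$ is attained by populations which satisfy C1–C4 and (3) and have exactly $m$ dominant eigenvalues. For $m=0$ one can take $\Sigma=I_p$.*

*Consequently, for $m\le3$, the closure of the set of attainable sequences under coordinatewise convergence is exactly $\mathcal C_m$.*

**Remark 3.** Inequality (6) says that every chi-square term after the first $N$ brings with it a normal term of at least twice its variance. By part (b), for every $m$ the number $N$ cannot be lowered and the constant 3 cannot be raised. In particular, a limit with no normal part has at most $m(m+1)/2$ terms.

**Remark 4.** Part (a) needs C4. Let $y=(\epsilon_0,\epsilon_1/n,\epsilon_2/n)^\top$ with independent random signs. Then $m=1$, $V=0$ and $c_1=c_2=2^{-1/2}$.

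### 2.4 The sharp bound for a given kurtosis

**Theorem 4.** *Under Conditions C1–C3, if $m=0$, then $V\ge1$, $\kappa\ge3$, and*
$$
\sum_{r\ge1}c_r^2\le\frac13\min\Big(1-\frac1V,\ 1-\frac2{\kappa-1}\Big). \tag{7}
$$
*For every real $\kappa\ge3$ there are populations satisfying C1–C3 with $\Sigma=I_p$, $V=(\kappa-1)/2$ and equality in (7).*

Li and Chen (2012) standardize $T_{\rm LC}$ by $\hat\sigma_0=2A_1/n_2+2A_2/n_1$, where $A_i$ is their unbiased U-statistic for $\operatorname{tr}(\Sigma_i^2)$. Zhang, Wang and Zhu (2022) match three cumulants of $T^*_{n,p}$ to those of a shifted and scaled $\chi^2_d$ variable. This gives $d=\{1+o(1)\}\operatorname{tr}^3(\Omega^2)/\operatorname{tr}^2(\Omega^3)$. Theorem 4 has a consequence for each test.

**Corollary 1.** *Assume Conditions C1–C3 and $m=0$.*

*(a) The limit of $d$ exists in $(27,\infty]$, and 27 is the infimum of its possible values.*

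*(b) $T_{\rm LC}/\hat\sigma_0$ converges in distribution to $\sqrt V\zeta_c$. This limit is $N(0,1)$ if and only if $V=1$, which is the case whenever $\kappa=3$.*

**Remark 5.** By part (b), when $m=0$ the Li–Chen variance formula is never asymptotically too large. If it is correct, asymptotic normality follows with no further assumption on the dependence. This happens, for example, if no projection has a larger kurtosis than a normal variable.

**Remark 6.** Zhang, Wang and Zhu (2022) report estimates of $d$ below 7 in their first simulation study, and 1.07 for their financial data. By part (a), under C2 a limiting value in this range requires a dominant eigenvalue of $\Sigma$. Shared volatility or hidden regimes alone cannot produce it.

### 2.5 Higher Kronecker powers

Moments of order $q$ can be compared in the same way, using the induced vectors $y^{\otimes q}$. Their spectra are restricted more strongly.

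**Theorem 5.** *Fix an integer $q\ge2$. Consider a sequence of centered random vectors $y$ with $\lambda_1^2/\operatorname{tr}(\Sigma^2)\to0$ and $\mathrm E(v^\top y)^{2q}\le C(v^\top\Sigma v)^q$ for all $v$ and some constant $C$. Suppose that the ordered eigenvalues of $\operatorname{Cov}(y^{\otimes q})$, divided by its Frobenius norm, converge to $c_1,c_2,\ldots$. Then*
$$
\sum_{r\ge1}c_r^2\le\rho_q=\binom q{\lfloor q/2\rfloor}\Big/\binom{2q}q .
$$
*For even $q$, $\rho_q$ equals $(\mathrm Ez_0^q)^2/\mathrm Ez_0^{2q}$ and is the smallest bound valid for all $C$.*

The first sharp values are $\rho_2=1/3$, $\rho_4=3/35$ and $\rho_6=5/231$.

## 3 Examples

In each model both samples are drawn from the law of $y$, and the $\epsilon_a$ are independent uniform signs.

**Model 1 (blocks which switch on and off).** Let $\xi(\nu)$ denote a variable equal to $1+\nu$ with probability $1/(1+\nu)$ and to zero otherwise. It has mean one and variance $\nu$. Put $y_a=\epsilon_a\sqrt{x_a}$, where $x$ is independent of the signs. The first $m$ coordinates are $x_j=s_j\xi(\nu_j)$. The others form blocks $r=0,\ldots,k$ of sizes $\lceil t_rn\rceil$. Within block $r$ all $x_a$ equal $n^{-1/2}\xi_r$, where $\xi_0=1$ and $\xi_1,\ldots,\xi_k$ are copies of $\xi(\nu)$. All the $\xi$ variables are independent. This model proves Theorem 3(b).

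**Model 2 (the extremal normal mixture).** For a positive integer $j$ and $a=1,\ldots,j$, let
$$
\Gamma_a=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(a-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(j-a)},\qquad
S_j=I+j^{-1/2}\sum_{a=1}^j\epsilon_a\Gamma_a .
$$
The $\Gamma_a$ are the standard Clifford matrices. They are symmetric and traceless, and $(\sum t_a\Gamma_a)^2=(\sum t_a^2)I$. Hence $S_j$ is positive semidefinite.

Given $\theta>1$, write $\theta=\prod_{i\ge1}(1+1/j_i)$ with positive integers $j_i$. To do so, take rationals increasing from 1 to $\theta$ and expand each successive ratio as $b/a=\prod_{j=a}^{b-1}(1+1/j)$. With independent factors, let
$$
S=S_{j_1}\otimes\cdots\otimes S_{j_n}\otimes I_n,\qquad y\mid S\sim N(0,S).
$$
This model gives equality in (7) with $\kappa=3\theta$. The version with the single factor $S_1$ is a rotation of a two-block mixture used for another purpose by P. Wang (2026b).

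Normal scale mixtures are not extremal. If $y=\xi g$ with $g\sim N(0,I_p)$ independent of $\xi$, $\mathrm E\xi^2=1$ and $\mathrm E\xi^4=\theta$, then
$$
\operatorname{Var}(y^\top Ay)=(\theta-1)\operatorname{tr}^2(A)+2\theta\operatorname{tr}(A^2)
$$
for symmetric $A$. So $\sum c_r^2=(\theta-1)^2/\{(\theta-1)^2+2\theta^2\}$. Table 1 compares the two.

**Table 1.** Exact limiting values when $m=0$.

| $\kappa$ | 3 | 4 | 6 | 9 | $\to\infty$ |
|---|---|---|---|---|---|
| $\sum c_r^2$, normal scale mixture | 0 | 1/33 | 1/9 | 2/11 | 1/3 |
| $\sum c_r^2$, largest possible | 0 | 1/9 | 1/5 | 1/4 | 1/3 |
| Resulting lower bound on $d$ | $\infty$ | 729 | 125 | 64 | 27 |

**Model 3 (bounded kurtosis without C2).** For $p=2^\ell-1$ there is a vector of $p$ four-wise independent uniform signs which is a function of a uniform seed taking $(p+1)^2$ values (Alon, Babai and Itai, 1986). Its moments up to order four are those of independent signs. Hence $\kappa_n\le3$, $V=1$ and $c=0$, and $T^*_{n,p}/\sigma_T$ is asymptotically $N(0,1)$. However, if $n_1=n_2=\lfloor\delta p\rfloor$ with $\delta>0$ small and fixed, $T_{n,p}/\sigma_T$ is not.

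## 4 Concluding Remarks

The Kronecker square turns covariance testing into mean testing, but it reaches only part of the null limits of the mean problem. We have identified the closure of that part when there are at most three dominant eigenvalues. When there are none, we have also found the largest chi-square share for each kurtosis.

Some questions remain. For $m\ge4$, (6) is necessary and its constants are sharp, but we do not know whether the first $m(m+1)/2$ weights obey further restrictions. We have not determined which sequences with infinitely many positive terms are attained exactly. For odd $q$ we do not claim that Theorem 5 is sharp. Finally, our results on $d$ concern its population value, and its estimation under C2 alone is not treated here.

## APPENDIX: Technical Proofs

Except when treating explicit examples, we rescale so that $\operatorname{tr}(\Sigma^2)=1$. For matrices and tensors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm.

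If $\eta_j$ are the standardized principal components of $y$, then $y^\top\Sigma y=\sum\lambda_j^2\eta_j^2$. By Jensen's inequality,
$$
(y^\top\Sigma y)^q\le\sum_j\lambda_j^2\eta_j^{2q},\qquad q=1,2,\ldots. \tag{A.1}
$$
Let $y,y'$ be independent and centered, each with covariance matrix $\Sigma$ and kurtosis bound $\kappa_0$. Conditioning on $y$ gives
$$
\mathrm E(y^\top y')^4\le\kappa_0\mathrm E(y^\top\Sigma y)^2\le\kappa_0^2. \tag{A.2}
$$
In particular, $\operatorname{tr}(\Omega_i^2)\le\kappa_n^2$ and $\operatorname{tr}(\Omega^2)\le\kappa_n^2$.

**Proof of Theorem 1.** We use Lindeberg's replacement method, as Wang and Xu (2022) do, with truncation in place of their moment bound.

*Uniform integrability.* Let $y,y'$ be any two distinct observations, and put $D=y^\top\Sigma y$. Let $\varepsilon(t)$ be the supremum of $\mathrm E\{\eta^41(\eta^4>t)\}$ over all standardized projections $\eta$. Conditioning on $y$ gives
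$$
\mathrm E\big[(y^\top y')^41\{(y^\top y')^4>t^2\}\big]\le\kappa_n\varepsilon(t)+\kappa_n\mathrm E\{D^21(D^2>t)\}.
$$
By (A.1) and C2, the variables $D^2$ are uniformly integrable, and hence so are the variables $(y^\top y')^4$. The corresponding centered induced vectors satisfy
$$
u^\top u'=(y^\top y')^2-y^\top\Sigma y-y'^\top\Sigma y'+1,
$$
so the variables $(u^\top u')^2$ are uniformly integrable.

This remains true when one or both vectors are replaced by their normal versions. Given $u$, the product $u^\top u'^*$ is centered normal with variance $\mathrm E\{(u^\top u')^2\mid u\}$, and these conditional expectations are uniformly integrable. Also, $\mathrm E(u^{*\top}u'^*)^4\le9\kappa_n^4$.

*Replacement.* List the centered induced vectors as $u_1,\ldots,u_n$. By (2), C1 and C4,
$$
T_{n,p}/\sigma_T=\sum_{k<l}b_{kl}u_k^\top u_l,\qquad |b_{kl}|\le C/n.
$$
Put $h_k=\sum_{l<k}b_{lk}u_l+\sum_{l>k}b_{kl}u_l^*$, $X_k=u_k^\top h_k$ and $X_k^*=u_k^{*\top}h_k$. Given the other vectors, $X_k$ and $X_k^*$ have the same first two moments. Let $f$ be bounded with three bounded derivatives, and let $\psi(x)=\min(x^2,|x|^3)$. Taylor's formula gives
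$$
|\mathrm Ef(T_{n,p}/\sigma_T)-\mathrm Ef(T^*_{n,p}/\sigma_T)|\le C_f\sum_k\mathrm E\{\psi(X_k)+\psi(X_k^*)\}. \tag{A.3}
$$

Given $u_k$, the terms of $X_k$ are independent and centered. Truncate each inner product at level $t$ and center it again conditionally. This yields $X_k=X'+X''$ with
$$
\mathrm EX'^4\le Ct^4/n^2,\qquad \mathrm EX''^2\le\varepsilon_1(t)/n,
$$
where $\varepsilon_1(t)\to0$ as $t\to\infty$, uniformly in $n$ and $k$. The same holds for $X_k^*$. Since $\psi(x'+x'')\le8|x'|^3+4x''^2$, the right side of (A.3) is $O\{t^3n^{-1/2}+\varepsilon_1(t)\}$. Letting $n\to\infty$ and then $t\to\infty$ shows that it tends to zero.

*The normal reference.* In terms of the sample means and covariance matrices of the normal vectors,
$$
T^*_{n,p}=\|\bar u_1^*-\bar u_2^*\|^2-\sum_{i}\operatorname{tr}(\hat\Omega_i^*)/n_i .
$$
The last sum has variance $O(n^{-3})$. So $T^*_{n,p}/\sigma_T$ is distributed as $2^{-1/2}\sum_rc_{n,r}(z_r^2-1)+o_p(1)$. Choose $k_n\to\infty$ so slowly that $\sum_{r\le k_n}(c_{n,r}-c_r)^2\to0$. The first $k_n$ terms converge in $L^2$ to the series in (1). The remaining weights are at most $k_n^{-1/2}$, so Lyapunov's theorem gives the normal term.

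*The Li–Chen statistic.* By its definition,
$$
T_{\rm LC}-T_{n,p}=2(P_{12}-P_{11}+P_{21}-P_{22})+F_{11}+F_{22}-2F_{12}.
$$
Here $P_{ih}$ and $F_{ih}$ are the averages of $y_{ia}^\top y_{hb}y_{hb}^\top y_{ic}$ and $y_{ia}^\top y_{hb}\,y_{ic}^\top y_{hd}$ over tuples of distinct observations; compare P. Wang (2026a). Replacing $y_{hb}y_{hb}^\top$ by $y_{hb}y_{hb}^\top-\Sigma$ changes neither $P_{12}-P_{11}$ nor $P_{21}-P_{22}$. Every summand then has a bounded second moment, and has mean zero when any one of its observations is integrated out. Summands based on different sets of observations are therefore uncorrelated. Thus $\mathrm E(T_{\rm LC}-T_{n,p})^2=O(n^{-3})=o(\sigma_T^2)$. ∎

**Proof of Theorem 2.** Let $b_0=\operatorname{vec}(\Sigma)$ and
$$
M=\mathrm E\{(y\otimes y)(y\otimes y)^\top\}=\Omega+b_0b_0^\top .
$$
As an array, $M_{abcd}=\mathrm E(y_ay_by_cy_d)$ is symmetric in all four indices. Note that $\beta=b_0^\top\Omega b_0$. By (A.2),
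$$
\|M\|^2=\mathrm E(y^\top y')^4\le\kappa_0(1+\beta)\le\kappa_0^2 .
$$
Since $\|\Omega\|^2=\|M\|^2-1-2\beta$, the upper bound in (5) follows.

For $1\le r\le k$, let $b_r$ be the $r$th orthonormal eigenvector of $\Omega$ multiplied by $\omega_r^{1/2}$, with $b_r=0$ if $\omega_r=0$. For $0\le r\le k$ we have $b_r=\operatorname{vec}(B_r)$ with $B_r$ symmetric. Set
$$
L=\sum_{r=1}^kb_rb_r^\top,\qquad K=b_0b_0^\top+L,\qquad R=\Omega-L=M-K .
$$
Define the other two pairings of $K$ by $K'_{abcd}=K_{acbd}$ and $K''_{abcd}=K_{adbc}$. The three arrays have equal norms, and any two of them have inner product
$$
e=\sum_{r,s=0}^k\operatorname{tr}(B_rB_sB_rB_s).
$$
By the symmetry of $M$,
$$
\langle R,K'\rangle=\langle R,K''\rangle=\langle M,K\rangle-e. \tag{A.4}
$$
With $g=b_0^\top Lb_0$, we have $\langle M,K\rangle=1+\beta+g+\|L\|^2$ and $\|K\|^2=1+2g+\|L\|^2$. Therefore
$$
\begin{aligned}
0\le\|R-K'-K''\|^2&=\|R\|^2-4\langle M,K\rangle+2\|K\|^2+6e\\
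&=\|\Omega\|^2-3\|L\|^2-2-4\beta+6e .
\end{aligned} \tag{A.5}
$$

It remains to bound $e$. Since $b_rb_r^\top\preceq K\preceq M$, every unit vector $v$ satisfies
$$
(v^\top B_rv)^2\le\mathrm E(v^\top y)^4\le\kappa_0\lambda_1^2 .
$$
So $\|B_r\|_{\rm op}^2\le\kappa_0\lambda_1^2$. Also, $\sum_s\|B_s\|^2=\operatorname{tr}(K)\le(k+1)^{1/2}\|M\|$. Hence
$$
e\le\sum_{r,s}\|B_rB_s\|^2\le\sum_{r,s}\|B_r\|_{\rm op}^2\|B_s\|^2\le(k+1)^{3/2}\kappa_0^2\lambda_1^2 .
$$
Together with (A.5), this proves (4).

Finally, take $k=0$ in (A.4). Then $\|K'\|=1$, and
$$
\|\Omega\|\ge\langle\Omega,K'\rangle=1+\beta-\operatorname{tr}(\Sigma^4)\ge1-\lambda_1^2 .
$$
This is the lower bound in (5). ∎

**Proof of Theorem 3.** (a) Regard $\Omega$ as the quadratic form $A\mapsto\operatorname{Var}(y^\top Ay)$ on symmetric matrices. Use an eigenbasis of $\Sigma$, and split the coordinates into the first $m$ and the rest. The symmetric matrices split orthogonally into the leading block $H_1$, of dimension $N$, the off-diagonal blocks $H_2$, and the trailing block $H_3$.

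On $H_3$ the form is $\operatorname{Cov}(\tilde y\otimes\tilde y)$, where $\tilde y$ consists of the trailing coordinates. Denote its eigenvalues by $\tilde\omega_r$. For $A\in H_2$ we have $y^\top Ay=2\sum_{j\le m}y_j\,v_j^\top\tilde y$ with $\|A\|^2=2\sum\|v_j\|^2$. The Minkowski and Cauchy–Schwarz inequalities give
$$
\{\mathrm E(y^\top Ay)^2\}^{1/2}\le(2m\kappa_n\lambda_1\lambda_{m+1})^{1/2}\|A\|=o(1)\|A\|,
$$
because $\lambda_{m+1}\to0$. By the Courant–Fischer theorem,
$$
\tilde\omega_r\le\omega_r,\qquad \omega_{N+r}^{1/2}\le\tilde\omega_r^{1/2}+o(1).
$$
For the second inequality, use the subspace orthogonal to $H_1$ and to the first $r-1$ eigenvectors of the form on $H_3$.

Apply (4) to $\tilde y$, whose largest covariance eigenvalue tends to zero. For fixed $k$,
$$
\sum_{r>k}\omega_r^2\ge\sum_{r>k}\tilde\omega_r^2\ge2\sum_{r\le k}\tilde\omega_r^2-o(1)\ge2\sum_{r=N+1}^{N+k}\omega_r^2-o(1).
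$$
Dividing by $\operatorname{tr}(\Omega^2)\to2V>0$ gives $1-\sum_{r\le k}c_r^2\ge2\sum_{r=N+1}^{N+k}c_r^2$. Let $k\to\infty$.

(b) Suppose $c$ has $N+k$ positive terms, and consider Model 1. For symmetric $A$,
$$
\operatorname{Var}(y^\top Ay)=\operatorname{Var}\Big(\sum_aA_{aa}x_a\Big)+4\sum_{a<b}A_{ab}^2\mathrm E(x_ax_b).
$$
So the nonzero eigenvalues of $\Omega$ are those of $\operatorname{Cov}(x)$ and the numbers $2\mathrm E(x_ax_b)$, $a<b$.

The first $m$ coordinates contribute the $N$ eigenvalues $s_j^2\nu_j$ and $2s_is_j$, $i<j$. For $m\le3$ these can take any positive values, and for any $m$ they can take any common positive value. Make them $c_1,\ldots,c_N$.

Take $t_r=c_{N+r}/\nu$ for $1\le r\le k$. Block $r$ then contributes an eigenvalue of $\operatorname{Cov}(x)$ tending to $c_{N+r}$. All remaining eigenvalues are $O(n^{-1/2})$. With $t=\sum_{r=0}^kt_r$, the sum of their squares tends to
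$$
G=4t\sum_{j\le m}s_j^2+2t^2+2\Big(1+\frac2\nu\Big)\sum_{r>N}c_r^2 .
$$
If $t_0=0$ and $\nu\to\infty$, then $G\to2\sum_{r>N}c_r^2<1-\sum c_r^2$. We can therefore fix a large $\nu$ and then choose $t_0>0$ so that $G=1-\sum c_r^2$. It follows that $\operatorname{tr}(\Omega^2)\to1$ and $c_{n,r}\to c_r$.

The eigenvalues of $\Sigma$ are $s_1,\ldots,s_m$ and $n^{-1/2}$, and $\operatorname{tr}(\Sigma^2)\to\sum s_j^2+t$. So there are exactly $m$ dominant eigenvalues, and $V>0$. For $m=0$, rescaling gives $\Sigma=I_p$.

To check (3), note that $x$ takes finitely many values, each with probability at least some $\pi>0$ not depending on $n$. Given $x$, the variable $X=b^\top u$ is a polynomial of degree at most two in independent signs. Bonami's lemma (O'Donnell, 2014, Section 9.1) gives $\mathrm E(X^4\mid x)\le81\{\mathrm E(X^2\mid x)\}^2$. Since $\mathrm E(X^2\mid x)\le\mathrm EX^2/\pi$, (3) holds with $\gamma=81/\pi$. Hence C2 holds, and we pass to a subsequence of the populations along which $\kappa_n$ converges.

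For $m\le3$ these sequences are dense in $\mathcal C_m$: truncate, shrink, and slightly increase the first $N$ terms. The set $\mathcal C_m$ is closed by Fatou's lemma. ∎

**Proof of Theorem 4.** Write $s=\sum c_r^2$, and pass to a subsequence along which the bounded quantity $\operatorname{Var}(y^\top\Sigma y)$ tends to some $\beta$. In (4) and (5), let $n\to\infty$ and then $k\to\infty$. We obtain
$$
2V(1-3s)\ge2+4\beta,\qquad 2V\le(\kappa-1)(1+\beta). \tag{A.6}
$$
Thus $1-3s\ge1/V$ and $1-3s\ge2/(\kappa-1)$. This proves (7), $V\ge1$ and $\kappa\ge3$.

For $\kappa=3$, equality holds for $N(0,I_p)$. Otherwise consider Model 2, in which $\Sigma=\mathrm E(S)=I_p$.

*Moments of projections.* If $A\succeq0$, then $\sum_a\operatorname{tr}^2(A\Gamma_a)\le\operatorname{tr}^2(A)$, because $\|\sum t_a\Gamma_a\|_{\rm op}=1$ for every unit vector $t$. Averaging over the signs gives
$$
\mathrm E\operatorname{tr}^2(AS_j)\le(1+1/j)\operatorname{tr}^2(A),\qquad
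\mathrm E\operatorname{tr}^3(AS_j)\le(1+1/j)^3\operatorname{tr}^3(A).
$$
Fix a unit vector $v$. Given all factors of $S$ except one, $v^\top Sv$ has the form $\operatorname{tr}(AS_j)$ with $A\succeq0$. Moreover, $\operatorname{tr}(A)$ is the value obtained when that factor is replaced by the identity. Replacing the factors one at a time, we get
$$
\mathrm E(v^\top y)^4=3\mathrm E(v^\top Sv)^2\le3\theta,\qquad
\mathrm E(v^\top y)^6=15\mathrm E(v^\top Sv)^3\le15\theta^3 .
$$
So C2 holds. Along a subsequence of the populations C3 holds as well, with $\kappa\le3\theta$.

*The variance.* We have $\operatorname{tr}(S)=p$, and the factor $I_n$ ensures $\operatorname{tr}(S^2)\le p^2/n$. Hence $\operatorname{Var}(\|y\|^2)/p^2\le2/n$. So $\beta=0$ in (A.6), and $2V\le3\theta-1$.

*The leading eigenvalues.* Fix $\ell$, and let $W$ be the conditional mean of $yy^\top$ given the first $\ell$ factors of $S$. Then $\Omega\succeq\operatorname{Cov}\{\operatorname{vec}(W)\}$, and the rank of the latter matrix is bounded in $n$. For an independent copy $W'$,
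$$
\frac{\operatorname{tr}(WW')}{p}=\prod_{i\le\ell}\Big(1+\frac1{j_i}\sum_{a\le j_i}\epsilon_{ia}\epsilon'_{ia}\Big).
$$
It follows that
$$
\|\operatorname{Cov}\{\operatorname{vec}(W)\}\|^2=\mathrm E\{\operatorname{tr}(WW')-p\}^2=p^2\Big\{\prod_{i\le\ell}(1+1/j_i)-1\Big\}.
$$
Use monotonicity of eigenvalues, and let $n\to\infty$ and then $\ell\to\infty$. This gives $2Vs\ge\theta-1$. Therefore
$$
\frac{\theta-1}{3\theta-1}\le\frac{\theta-1}{2V}\le s\le\frac{\kappa-3}{3\kappa-3}\le\frac{\theta-1}{3\theta-1}.
$$
All these inequalities are equalities. So $\kappa=3\theta$, $V=(\kappa-1)/2$, and (7) is attained. ∎

**Proof of Corollary 1.** (a) Since $c_{n,r}\le r^{-1/2}$, dominated convergence gives
$$
d\to\Big(\sum c_r^3\Big)^{-2}\ge\Big(\sum c_r^2\Big)^{-3}>27 .
$$
By Theorem 3(b), a single positive weight can be arbitrarily close to $3^{-1/2}$.

(b) By (A.2), the kernel of $A_i$ has a bounded second moment. So $\operatorname{Var}(A_i)=O(1/n)$ and $A_i\to1$ in probability. Theorem 1 and (2) give the limit $\sqrt V\zeta_c$, whose variance is $V$. If $V=1$, then $c=0$ by (7). If $\kappa=3$, then (A.6) gives $2+4\beta\le2V\le2+2\beta$, so $V=1$. ∎

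**Proof of Theorem 5.** Let $M=\mathrm E(y^{\otimes2q})$. Jensen's inequality and (A.1) give
$$
1\le\|M\|^2=\mathrm E(y^\top y')^{2q}\le C^2 .
$$
For a unit vector $v$, Hölder's inequality gives
$$
\big\|\mathrm E\{(v^\top y)y^{\otimes(2q-1)}\}\big\|^2=\mathrm E\{(v^\top y)(v^\top y')(y^\top y')^{2q-1}\}\le C^2\lambda_1\to0. \tag{A.7}
$$

*A limit space.* Fix a free ultrafilter on the positive integers. Give bounded sequences of tensors of order $2q$ the inner product $\lim\langle X_n,Y_n\rangle$, taken along the ultrafilter. Factoring out null sequences and completing gives a Hilbert space $\mathcal H$.

For $I\subset\{1,\ldots,2q\}$, let $\mathcal H_I$ be the closed span of the products $a\otimes b$, where $a$ and $b$ are bounded sequences of tensors in the positions $I$ and $I^c$. Let $Q_I$ be the orthogonal projection onto $\mathcal H_I$. Then $Q_I=Q_{I^c}$, and $Q_\emptyset$ is the identity.

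The $I$-flattening of a tensor is the matrix whose rows are indexed by the positions in $I$ and whose columns are indexed by the other positions. Let $X^{[k]}\in\mathcal H_I$ consist of the first $k$ terms of its singular value decomposition. These truncations have orthogonal increments and bounded norms, so they converge in $\mathcal H$. The flattening of $X-X^{[k]}$ has operator norm $O(k^{-1/2})$, so $X-\lim_kX^{[k]}$ is orthogonal to $\mathcal H_I$. Thus
$$
Q_IX=\lim_kX^{[k]},\qquad \|Q_IX\|^2=\sum_rs_r^2, \tag{A.8}
$$
where $s_r$ is the limit of the $r$th singular value. By (A.7), $Q_{\{i\}}M=0$ for every $i$.

*The projections commute.* Take $X=a\otimes b\in\mathcal H_I$ and another set $J$. The $J$-flattening of $X$ is the Kronecker product of the $(I\cap J)$-flattening of $a$ and the $(J\setminus I)$-flattening of $b$. Truncate these two flattenings at rank $k$, and put $Y_k=a^{[k]}\otimes b^{[k]}$.

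The tensor $Y_k$ is a sum of $k^2$ products over the four cells determined by $I$ and $J$. It therefore lies in $\mathcal H_I\cap\mathcal H_J\cap\mathcal H_{I\cap J}$. The $Y_k$ converge, and the $J$-flattening of $X-Y_k$ has operator norm $O(k^{-1/2})$. So $Q_JX=\lim Y_k$, and
$$
Q_J\mathcal H_I\subset\mathcal H_I\cap\mathcal H_{I\cap J}.
$$
Consequently $Q_I$ and $Q_J$ commute, and $\mathcal H_I\cap\mathcal H_J\subset\mathcal H_{I\cap J}$.

*Counting.* Decompose $M$ orthogonally over the joint eigenspaces of the $Q_I$. For a nonzero component, let $\mathcal A$ be the family of sets $I$ for which $Q_I$ fixes it. By the previous step, $\mathcal A$ is an algebra of sets. It contains no singleton, so it has at most $q$ atoms.

The members of $\mathcal A$ of size $q$ form an antichain of sets of atoms. By the theorem of Sperner (1928), an antichain of subsets of a set with at most $q$ elements has at most $\binom q{\lfloor q/2\rfloor}$ members. Summing over the components gives
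$$
\sum_{|I|=q}\|Q_IM\|^2\le\binom q{\lfloor q/2\rfloor}\|M\|^2 .
$$
The $\binom{2q}q$ terms on the left are equal by symmetry. So $\|Q_IM\|^2\le\rho_q\|M\|^2$ for $I=\{1,\ldots,q\}$.

The tensor $\Omega^{(q)}=\operatorname{Cov}(y^{\otimes q})$ differs from $M$ by an element of $\mathcal H_I$, and $0\preceq\Omega^{(q)}\preceq M$ as matrices. By (A.8),
$$
\Big(1-\sum c_r^2\Big)\|\Omega^{(q)}\|^2=\|M-Q_IM\|^2\ge(1-\rho_q)\|M\|^2>0 .
$$
Since $\|\Omega^{(q)}\|\le\|M\|$, the bound follows.

*Sharpness.* Let $q$ be even and $y=p^{-1/4}\xi g$, where $g\sim N(0,I_p)$ and $\xi$ is an independent Bernoulli variable with mean $\pi$. The moments of $g^\top g'/\sqrt p$ tend to those of $z_0$. Hence $\|M\|^2\to\pi^2\mathrm Ez_0^{2q}$. Also, $\Omega^{(q)}\succeq\operatorname{Cov}\{\mathrm E(y^{\otimes q}\mid\xi)\}$, whose only nonzero eigenvalue tends to $\pi(1-\pi)\mathrm Ez_0^q$. Along any subsequence on which the weights converge,
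$$
c_1^2\ge(1-\pi)^2\frac{\{(q-1)!!\}^2}{(2q-1)!!}=(1-\pi)^2\rho_q .
$$
Let $\pi\to0$. ∎

**Verification of Model 3.** By (2), $\sigma_T\to4/\delta$. Condition on two given observations of the first sample having the same seed. Since $\|u\|^2=p(p-1)$, this pair contributes $1/(2\delta)+o(1)$ to $T_{n,p}/\sigma_T$. The other terms have mean zero and total variance at most 2. For $\delta\le0.1$ and large $p$, Chebyshev's inequality shows that the event $E=\{T_{n,p}/\sigma_T>1/(4\delta)\}$ has conditional probability at least $1/2$.

Let $U$ count the pairs with equal seeds in the first sample. Then $\mathrm EU\to\delta^2/2$, and $\mathrm EU^2\le2\mathrm EU$ for large $p$ by pairwise independence. By the Cauchy–Schwarz inequality,
$$
\Pr(E)\ge\frac{\{\mathrm E(U1_E)\}^2}{\mathrm EU^2}\ge\frac{\mathrm EU}8\to\frac{\delta^2}{16}.
$$
For small $\delta$ this exceeds $\Pr\{z_0>1/(4\delta)\}$. ∎
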